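# A Bahadur Representation of the Support Vector Machine without Smoothness or Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koo, Lee, Kim, and Park (2008) obtained a Bahadur representation of the linear support vector machine, with an unquantified remainder, for overlapping classes with continuous densities and a positive definite Hessian. We show that these conditions can be removed. Suppose only that the inputs have finite second moments and that the score has a nonsingular covariance. Then the estimator agrees to first order with the minimizer of the population objective tilted by the empirical score. For bounded inputs the remainder is smaller than the scale of the estimator by the factor $n^{-1/4}$, and this factor is optimal. The bound is nonasymptotic and holds at every penalty level. It yields a necessary and sufficient condition for asymptotic normality and applies to separable classes. We also prove the representation for the hinge loss in a reproducing kernel Hilbert space.

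**Keywords:** Asymptotic Normality, Bahadur Representation, Convex Conjugate, Hinge Loss, Reproducing Kernel Hilbert Space

## 1. Introduction

The distribution theory for the coefficients of the support vector machine (SVM) of Cortes and Vapnik (1995) begins with Koo, Lee, Kim, and Park (2008). Using the convexity method of Pollard (1991), they wrote the estimation error as an inverse Hessian times an average of scores, plus $o_{\mathbb P}(n^{-1/2})$. They assumed continuous class densities that overlap and are positive on parts of both margins, and a penalty of order $o(n^{-1/2})$. They left separable classes and kernels as open problems.

Later work has kept a nondegenerate Hessian or a smooth loss. Chang, Park, and Yan (2026) allow discrete inputs, provided that one input with a nonzero coefficient has a regular conditional density. Wang et al. (2019), Rybak, Battey, and Zhou (2025), and Zhou, Xia, and Zhang (2026) treat smoothed estimators in growing dimension. For general convex losses, Haberman (1989) and Niemiro (1992) give linear expansions when the risk has a positive definite Hessian, and Brunel (2025) treats constraints. In regular problems of this type the remainder has the order $n^{-3/4}$ familiar from sample quantiles (Bahadur, 1966; Kiefer, 1967; Arcones, 1996). For kernels, the central limit theorems of Hable (2012) and of Vayness and Sangnier (2026) require a twice differentiable loss, which excludes the hinge loss.

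We show that neither the representation nor the size of its remainder depends on such regularity. The inverse Hessian is replaced by the inverse of the population subgradient map, which makes sense even when the margins carry mass or the minimum is flat. This form of expansion is due to Shapiro (1993), who obtained an $o_{\mathbb P}(n^{-1/2})$ error for stochastic programs under regularity conditions. Knight (1998) derived related limit laws for median regression with irregular errors. Our contributions are the following.

1. We bound the remainder without any smoothness, growth or uniqueness assumption. For bounded inputs the relative order is $n^{-1/4}$, which cannot be improved even for continuous densities.
2. We show that asymptotic normality at rate $\sqrt n$ holds if and only if a linear Bahadur representation holds, and we characterize both by a property of the population objective.
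3. We prove the representation for the kernel SVM with the hinge loss under a second moment condition alone. A margin condition gives a dimension-free remainder of order $n^{-3/4}$.

The main tool is an inequality for the observations that cross a margin. They can add much noise only in directions in which the objective already confines the estimator. We combine this with the fact that the gradient of a convex function is Lipschitz on average.

Section 2 states the results, and Section 3 applies them to separable classes with a vanishing penalty. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. Main Results

### 2.1 Preliminaries

Let $X\in\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$, and let $Y\in\{1,-1\}$ with $\pi_y=\mathbb P(Y=y)>0$ for both labels. Put $m=d+1$ and $Z=Y(1,X^\top)^\top$, and let $Z^1,\dots,Z^n$ be independent copies of $Z$. A coefficient vector $\beta\in\mathbb R^m$ consists of an intercept $\beta_0$ and a slope $\beta_+$. For $\lambda\ge0$ let $\Lambda=\lambda\,\mathrm{diag}(0,1,\dots,1)$, and define

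$$l_{\lambda,n}(\beta)=\frac1n\sum_{i=1}^n[1-\beta^\top Z^i]_++\frac12\beta^\top\Lambda\beta,\qquad L_\lambda(\beta)=\mathbb E\,l_{\lambda,n}(\beta),\qquad L=L_0 .$$

Let $\widehat\beta$ be any measurable minimizer of $l_{\lambda,n}$. Let $\beta_\lambda$ be a minimizer of $L_\lambda$, which we assume to exist. Neither needs to be unique.

A *weight at* $\beta$ is a measurable function $\alpha$ with values in $[0,1]$ that equals 1 on $\{\beta^\top z<1\}$ and 0 on $\{\beta^\top z>1\}$. We have

$$\partial L_\lambda(\beta)=\{\Lambda\beta-\mathbb E[\alpha(Z)Z]:\alpha\text{ is a weight at }\beta\}.\tag{1}$$

Indeed, the right side is convex and weakly compact, and by dominated convergence its support function is the directional derivative of $L_\lambda$. Fix a weight $\alpha$ at $\beta_\lambda$ with $\mathbb E[\alpha(Z)Z]=\Lambda\beta_\lambda$. If the margins have probability zero, then $\alpha(Z)=1\{\beta_\lambda^\top Z\le1\}$ almost surely. The empirical score and its covariance are

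$$W_n=\frac1n\sum_{i=1}^n\big(\alpha(Z^i)Z^i-\Lambda\beta_\lambda\big),\qquad G=\mathrm{Cov}\big(\alpha(Z)Z\big).$$

The leading term of the representation is given by the deterministic set-valued map

$$B(w)=\arg\min_\beta\{L_\lambda(\beta)-w^\top\beta\}.$$

When $G$ is nonsingular, write $\|\theta\|_G=(\theta^\top G\theta)^{1/2}$ and $\|z\|_*=(z^\top G^{-1}z)^{1/2}$. We call $s>0$ an *$M$-radius* if

$$L_\lambda(\beta_\lambda+\theta)-L_\lambda(\beta_\lambda)\ge Ms/\sqrt n\qquad\text{whenever }\|\theta\|_G=s .$$

### 2.2 Asymptotics

Fix $M\ge1$. Of the following conditions, the first restricts the distribution. The other two specify the numbers $s$ and $\varepsilon$ that appear in the bound.

**(C1)** $G$ is nonsingular.

**(C2)** $s$ is an $(M+1)$-radius.

**(C3)** With $A=\{z:\beta_\lambda^\top z\le1+s\|z\|_*\}$, the number $\varepsilon>0$ satisfies, for some $T>0$,
$$T/\sqrt n+\mathbb E\big[\|Z\|_*^2\,1\{\|Z\|_*>T,\ Z\in A\}\big]\le\varepsilon^2 .$$

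**Remark 1** In the rates below, the distribution and $\lambda$ are fixed.

- (C1) holds if $X$ gives no mass to hyperplanes and $L(\beta_\lambda)>0$. To see this, suppose that $\alpha(Z)v^\top Z$ is almost surely constant. Restricting to $\{\beta_\lambda^\top Z<1\}$ gives $v_+=0$, and then $\mathbb E[\alpha(Z)Y]=0$ gives $v_0=0$. For such $X$, (1) shows that $L(\beta_\lambda)>0$ whenever $\lambda>0$, even if the classes are separable.
- Under (C1), radii exist for all large $n$. A direction of recession $v$ of $L_\lambda$ has $\Lambda v=0$ and $v^\top Z\ge0$ almost surely. Since $\mathbb E[\alpha(Z)v^\top Z]=0$, this forces $v^\top Gv=0$. So $L_\lambda$ is coercive.
- If $L_\lambda$ grows like $\|\theta\|^\gamma$ around $\beta_\lambda$ with $\gamma>1$, one can take $s\asymp n^{-1/(2\gamma-2)}$. The regular case is $\gamma=2$. A flat minimum gives $s\asymp1$. Lemma 4 shows that radii measure the actual size of $\widehat\beta-\beta_\lambda$.
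- In (C3), the choice $T=n^{1/4}$ always allows $\varepsilon\to0$. If $\mathbb E\|X\|^q<\infty$ with $q>2$, one can take $\varepsilon\asymp n^{-(q-2)/(4q-4)}$. If $X$ is bounded, one can take $\varepsilon\asymp n^{-1/4}$.

Theorem 1 is the representation. Theorem 2 determines when it is linear, Corollary 3 recovers the classical form, and Proposition 4 shows that the rate is optimal.

**Theorem 1** *Assume (C1)–(C3), and let $\mathcal E=\{\sqrt n\|W_n\|_*\le M\}$, so that $\mathbb P(\mathcal E)\ge1-m/M^2$. On $\mathcal E$ the set $B(W_n)$ is nonempty and lies within $\|\cdot\|_G$-distance $s$ of $\beta_\lambda$. For all $x\ge1$,*

$$\mathbb P\Big(\mathcal E\cap\Big\{\sup_{b\in B(W_n)}\|\widehat\beta-b\|_G>x\,\varepsilon s\Big\}\Big)\le C\,(x^{-2/3}+\varepsilon^2),$$

*where $C$ depends only on $d$ and $M$.*

Since $C$ is the same for all distributions and penalties, both may change with $n$. For a fixed distribution and penalty with (C1), bounded inputs and at least quadratic growth, the theorem gives $\widehat\beta=B(W_n)+O_{\mathbb P}(n^{-3/4})$, whether or not $L$ is differentiable.

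**Theorem 2** *Fix the distribution and $\lambda\ge0$, and assume (C1). The following are equivalent.*

1. *$\sqrt n(\widehat\beta-\beta_\lambda)\to N(0,\Sigma)$ in distribution for some matrix $\Sigma$.*
2. *$\widehat\beta-\beta_\lambda=JW_n+o_{\mathbb P}(n^{-1/2})$ for some matrix $J$.*
3. *$B(w)$ is nonempty for small $w$, and $\sup_{b\in B(w)}\|b-\beta_\lambda-Jw\|=o(\|w\|)$ for some matrix $J$.*

*In that case $\Sigma=JGJ$. The statements hold with $\Sigma$ nonsingular if and only if*
$$L_\lambda(\beta_\lambda+\theta)=L_\lambda(\beta_\lambda)+\tfrac12\theta^\top H\theta+o(\|\theta\|^2)$$
*for a positive definite $H$, and then $J=H^{-1}$.*

**Corollary 3** *Let $\lambda=\lambda_n\to\lambda_0\ge0$ at any rate. Suppose that $\mathbb P(\beta_{\lambda_0}^\top Z=1)=0$ and that the score covariance $G_0$ at $\lambda_0$ is nonsingular. Suppose also that $L$ is twice continuously differentiable near $\beta_{\lambda_0}$, with $H_0=\nabla^2L_{\lambda_0}(\beta_{\lambda_0})$ positive definite. Then, with $H_n=\nabla^2L_{\lambda_n}(\beta_{\lambda_n})$,*

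$$\sqrt n(\widehat\beta-\beta_{\lambda_n})=H_n^{-1}\sqrt n\,W_n+o_{\mathbb P}(1)\to N(0,H_0^{-1}G_0H_0^{-1})\tag{2}$$

*in distribution. If $\lambda_n-\lambda_0=o(n^{-1/2})$, then (2) also holds with $\beta_{\lambda_n},H_n,W_n$ evaluated at $\lambda_0$. If $X$ is bounded and $\nabla^2L$ is Hölder of order $1/2$ near $\beta_{\lambda_0}$, the remainder in (2), as displayed, is $O_{\mathbb P}(n^{-1/4})$.*

For $\lambda_0=0$, the smoothness and curvature hypotheses are the properties that Koo et al. (2008) derive from their conditions (A1)–(A4), and $G_0$ is nonsingular by Remark 1. The case $\lambda_n=o(n^{-1/2})$ thus gives their Theorems 1 and 2. The formula displayed in their Theorem 1 has a minus sign, but their proof gives the sign in (2).

**Proposition 4** *Fix $\lambda\ge0$. Suppose that the class densities $f_y$ are continuous with compact support and that $\beta_{\lambda,+}\ne0$. On the margin $\{x:\beta_{\lambda,0}+\beta_{\lambda,+}^\top x=y\}$ take the surface measure weighted by $\pi_yf_y/\|\beta_{\lambda,+}\|$. Let $\mu$ be the sum of the images of these two measures under $x\mapsto y(1,x^\top)^\top$. If $H=\int zz^\top d\mu+\Lambda$ is positive definite, then*

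$$n^{3/4}\big(\widehat\beta-B(W_n)\big)\to H^{-1}\,\Gamma(H^{-1}N_1)^{1/2}N_2,\qquad\Gamma(t)=\int|t^\top z|\,zz^\top d\mu(z),$$

*in distribution, where $N_1\sim N(0,G)$ and $N_2\sim N(0,I)$ are independent. The limit is almost surely nonzero.*

### 2.3 The Kernel Case

Let $k$ be a measurable kernel on any input space, with a separable reproducing kernel Hilbert space $\mathcal H$, and suppose that $\mathbb E\,k(X,X)<\infty$. Put $Z=Yk(X,\cdot)$ and $\Lambda=\lambda I$ with $\lambda>0$ fixed. Define $\widehat\beta,\beta_\lambda,\alpha,W_n,G$ and $B$ as before, using the inner product of $\mathcal H$. As in Hable (2012), there is no unpenalized intercept. By strong convexity, $B$ is single-valued and $\lambda^{-1}$-Lipschitz.

**Theorem 5** *(a) For every such kernel and distribution, $\|\widehat\beta-B(W_n)\|=o_{\mathbb P}(n^{-1/2})$.*

*(b) Suppose that $\|Z\|\le T$ and that, for some $c_0,\rho_0>0$,*
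$$\mathbb P(|1-\langle b,Z\rangle|\le t)\le c_0t\qquad\text{for all }t>0\text{ and }\|b-\beta_\lambda\|\le\rho_0.\tag{3}$$
*Put $\eta=c_0T^2/(\lambda\sqrt n)$. There is an absolute constant $C$ such that, for $n\ge2$,*
$$\mathbb E\big[\|\widehat\beta-B(W_n)\|^2\,1\{\|W_n\|\le\lambda\rho_0\}\big]\le\frac{CT^2}{\lambda^2n}(\eta+\eta^2).$$

**Corollary 6** *Let $X\in\mathbb R^d$ have continuous class densities $f_y$ with compact support, and let $k$ be twice continuously differentiable. Suppose that $\nabla\beta_\lambda(x)\neq0$ at every $x$ in the support of $f_y$ with $\beta_\lambda(x)=y$. With $\sigma$ denoting surface measure, define*

$$H\theta=\lambda\theta+\sum_{y=\pm1}\pi_y\int_{\{\beta_\lambda=y,\ f_y>0\}}\theta(x)\,k(x,\cdot)\,\frac{f_y(x)}{\|\nabla\beta_\lambda(x)\|}\,d\sigma(x).$$

*Then (3) holds for some $c_0,\rho_0>0$, and*
$$\sqrt n(\widehat\beta-\beta_\lambda)=H^{-1}\sqrt n\,W_n+o_{\mathbb P}(1)\to N(0,H^{-1}GH^{-1})$$
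*in distribution in $\mathcal H$.*

## 3. An Illustrative Example

Koo et al. (2008) expected that separable classes would call for a penalty that stays positive in the limit. Corollary 3 covers that regime. Here we use Theorem 1 to treat a separable problem with $\lambda\to0$.

Let $\pi_1=\pi_{-1}=1/2$, and given $Y$ let $X$ be uniform on the unit ball centered at $2Ye_1$. Then $YX=2e_1+\omega$, where $\omega$ is uniform on the unit ball and independent of $Y$. The density $\phi(t)$ of $\omega_1$ is proportional to $(1-t^2)^{(d-1)/2}$. By (1) and symmetry, we may take $\beta_\lambda$ with intercept 0 and slope $e_1/(1+h)$, where

$$\lambda/(1+h)=\mathbb E[(2+\omega_1)1\{\omega_1\le h-1\}].$$

Hence $\mathbb P(\alpha(Z)=1)\sim\lambda$, $h\asymp\lambda^{2/(d+1)}$ and $\phi(h-1)\asymp\lambda/h$. The matrix $G$ is diagonal, and $G\asymp\lambda D^2$ with $D=\mathrm{diag}(1,1,\sqrt h,\dots,\sqrt h)$.

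Put $\nu=\beta_+/\|\beta_+\|$ and $t_y=(1-y\beta_0-2\beta_1)/\|\beta_+\|$. When both $|t_y|<1$,

$$\nabla^2L(\beta)=\sum_y\frac{\phi(t_y)}{2\|\beta_+\|}\,\mathbb E[ZZ^\top\mid Y=y,\ \beta^\top Z=1].$$

Under this conditioning, $\omega$ has mean $t_y\nu$ and covariance $(1-t_y^2)(I-\nu\nu^\top)/(d+1)$.

Suppose that $n\lambda\to\infty$, and consider the region $\|D(\beta-\beta_\lambda)\|\le h(n\lambda)^{-1/4}$. There $t_y=h-1+o(h)$ and $\nu=e_1+o(\sqrt h)$. So, uniformly on the region,

$$D^{-1}\nabla^2L(\beta)D^{-1}=\phi(h-1)\Big\{\mathrm{diag}\Big(1,1,\tfrac2{d+1},\dots,\tfrac2{d+1}\Big)+o(1)\Big\}.\tag{4}$$

Thus $H_\lambda=\nabla^2L_\lambda(\beta_\lambda)$ is diagonal and $H_\lambda\asymp G/h$. For any constant $C_M$, the $\|\cdot\|_G$-ball of radius $s=C_Mh/\sqrt n$ around $\beta_\lambda$ eventually lies in the region. Therefore (C2) holds with this $s$ if $C_M$ is large enough.

To check (C3), take $z$ in the support of $Z$ and write $z_1=1+v$. The last $d-1$ coordinates have squared norm at most $2v$, so $\|z\|_*^2\le C(1+v/h)/\lambda$. If $z\in A$, then

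$$v/h-1\le C(n\lambda)^{-1/2}(1+v/h)^{1/2},$$

and hence $v\le2h$ for large $n$. So (C3) holds with $T\asymp\lambda^{-1/2}$ and $\varepsilon\asymp(n\lambda)^{-1/4}$. The role of the sample size is now played by $n\lambda$, which is asymptotically the expected number of observations that violate the population margins.

Theorem 1, together with (4) applied to the equation $\nabla L_\lambda(B(W_n))=W_n$, gives

$$\sqrt n\,G^{-1/2}H_\lambda(\widehat\beta-\beta_\lambda)=\sqrt n\,G^{-1/2}W_n+o_{\mathbb P}(1)\to N(0,I).\tag{5}$$

Lindeberg's condition holds because the standardized scores are $O(\lambda^{-1/2})=o(\sqrt n)$.

If instead $n\lambda$ is bounded along a subsequence, then all $\alpha(Z^i)$ vanish with probability bounded away from zero. Then $W_n$ has an atom of nonvanishing mass, and (5) fails. So, for positive $\lambda\to0$, statement (5) holds if and only if $n\lambda\to\infty$.

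## 4. Proofs

### 4.1 Technical Lemmas

Put $S_n=\sqrt n\,W_n$ and $\widehat\theta=\widehat\beta-\beta_\lambda$, and define

$$R(\theta,z)=[1-\langle\beta_\lambda+\theta,z\rangle]_+-\alpha(z)\big(1-\langle\beta_\lambda+\theta,z\rangle\big).$$

This is a nonnegative, convex, 1-Lipschitz function of $\langle\theta,z\rangle$ that vanishes at 0. Let

$$\Phi(\theta)=\sqrt n\big(\mathbb ER(\theta,Z)+\tfrac12\langle\theta,\Lambda\theta\rangle\big)=\sqrt n\big(L_\lambda(\beta_\lambda+\theta)-L_\lambda(\beta_\lambda)\big).$$

Define $\Phi_n\ge0$ by replacing $\mathbb ER(\theta,Z)$ with its sample mean. Then

$$\sqrt n\big(l_{\lambda,n}(\beta_\lambda+\theta)-l_{\lambda,n}(\beta_\lambda)\big)=\Phi_n(\theta)-\langle S_n,\theta\rangle,$$

so $S_n\in\partial\Phi_n(\widehat\theta)$. Also $B(u/\sqrt n)-\beta_\lambda=\partial\Phi^*(u)$, where $\Phi^*$ is the convex conjugate.

Let $\theta_u\in\partial\Phi^*(u)$. By (1), there is a weight $\alpha_u$ at $\beta_\lambda+\theta_u$ such that $a_u=\alpha_u-\alpha$ satisfies

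$$u=\sqrt n\big(\Lambda\theta_u-\mathbb E[a_u(Z)Z]\big).\tag{6}$$

Using the same weight in the sample gives

$$u-\xi_u\in\partial\Phi_n(\theta_u),\qquad\xi_u=\frac1{\sqrt n}\sum_{i=1}^n\big(a_u(Z^i)Z^i-\mathbb E[a_u(Z)Z]\big).\tag{7}$$

The first lemma takes the place of a density bound at the margins. Like the preceding formulas, it also holds in the setting of Section 2.3.

**Lemma 1** *For every $\theta$,*
$$\sqrt n\,\mathbb E|a_u(Z)\langle\theta,Z\rangle|\le2\Phi(\theta)+2\langle u,\theta_u\rangle-\langle u,\theta\rangle .$$

**Proof.** Write $a=a_u(Z)$ and $r=1-\langle\beta_\lambda,Z\rangle$. Since $[t]_+\ge\alpha_ut$, we have $R(\theta,Z)\ge a(r-\langle\theta,Z\rangle)$, with equality at $\theta=\theta_u$. The equality case and $R\ge0$ give $ar\ge a\langle\theta_u,Z\rangle$. Hence

$$-a\langle\theta,Z\rangle\le R(\theta,Z)-a\langle\theta_u,Z\rangle .$$

Taking $\theta=0$ shows that $-a\langle\theta_u,Z\rangle\ge0$. The right side is therefore nonnegative and bounds the positive part of the left side. By $|t|=2[t]_+-t$ and (6),

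$$\sqrt n\,\mathbb E|a\langle\theta,Z\rangle|\le2\sqrt n\,\mathbb ER(\theta,Z)+\langle2\theta_u-\theta,\ u-\sqrt n\Lambda\theta_u\rangle .$$

Finally, $\langle\theta-2\theta_u,\Lambda\theta_u\rangle\le\langle\theta,\Lambda\theta\rangle$ because $\Lambda$ is positive semidefinite. ■

From here through Section 4.3 we take $G=I$. This is achieved by replacing $Z,\beta,\Lambda$ with $G^{-1/2}Z$, $G^{1/2}\beta$, $G^{-1/2}\Lambda G^{-1/2}$. Both norms of Section 2.1 then become Euclidean. Through Section 4.2, $C$ denotes constants that depend only on $d$ and $M$.

We need (7) at points $u$ close to $S_n$, which depend on the sample. The next lemma handles this dependence. Let $V\in\mathbb R^m$ be independent of the sample, with independent coordinates of density proportional to $t^{-4}\sin^4(t/(4\sqrt m))$. Then $\mathbb E\|V\|^2\le C$, and the characteristic function of $V$ vanishes outside the unit ball. Let $q$ be the density of $\varepsilon V$.

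**Lemma 2** *Assume (C3) with $\varepsilon\le1/4$. For every $u\in\mathbb R^m$ and every square integrable real function $g$ with $\mathbb Eg(Z)=0$,*

$$\mathbb E\,q(u-S_n)\le C,\qquad\mathbb E\Big[\Big(\frac1{\sqrt n}\sum_jg(Z^j)\Big)^2q(u-S_n)\Big]\le C\,\mathbb Eg(Z)^2 .$$

**Proof.** Since $\alpha$ vanishes outside $A$, we have $m\le\mathbb E\|\alpha(Z)Z\|^2\le T^2+\varepsilon^2$. So $T\ge1$ and $n\ge\varepsilon^{-4}\ge4$.

For $0<\|w\|\le1/\varepsilon$, put

$$E_w=\exp\big(\mathrm i\langle w,\alpha(Z)Z-\Lambda\beta_\lambda\rangle/\sqrt n\big),\qquad\chi=\mathbb EE_w .$$

The variable $\zeta=\langle w/\|w\|,\alpha(Z^1)Z^1-\alpha(Z^2)Z^2\rangle$ satisfies $\mathbb E\zeta^2=2$ and $\mathbb E[\zeta^21\{|\zeta|>2T\}]\le8\varepsilon^2\le1$. On $\{|\zeta|\le2T\}$ we have $\|w\||\zeta|/\sqrt n\le2\varepsilon\le1$. Since $\cos t\le1-t^2/3$ for $|t|\le1$,

$$|\chi|^2=\mathbb E\cos(\|w\|\zeta/\sqrt n)\le1-\|w\|^2/(3n),\qquad\text{so}\qquad|\chi|^{n-2}\le e^{-\|w\|^2/12}.$$

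Expanding the square gives

$$\mathbb E\Big[\Big(\frac1{\sqrt n}\sum_jg(Z^j)\Big)^2e^{\mathrm i\langle w,S_n\rangle}\Big]=\mathbb E[g^2E_w]\chi^{n-1}+(n-1)\big(\mathbb E[gE_w]\big)^2\chi^{n-2}.$$

By Cauchy–Schwarz, $|\mathbb E[gE_w]|^2=|\mathbb E[g(E_w-1)]|^2\le\mathbb Eg^2\,\|w\|^2/n$. The last display therefore has modulus at most $\mathbb Eg^2(1+\|w\|^2)e^{-\|w\|^2/12}$.

The Fourier transform of $q$ is bounded by 1 and supported in $\{\|w\|\le1/\varepsilon\}$. Fourier inversion now gives the second bound. The first follows in the same way from the bound on $|\chi|^n$. ■

The next lemma takes the place of smoothness of the risk. Let $\mathcal B$ be the closed ball of radius $\rho=M+1/4$ around 0, and take coordinates in any orthonormal basis $e_1,\dots,e_m$.

**Lemma 3** *Let $\varphi$ be finite and convex on an open convex set containing $\Omega=\mathcal B+[0,1]te_j$. Suppose that $|\partial_i\varphi|\le k_i$ almost everywhere, for each $i$. Then*

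$$\int_{\mathcal B}|\partial_i\varphi(u+te_j)-\partial_i\varphi(u)|\,du\le C|t|\sqrt{k_ik_j}.$$

**Proof.** By mollification and dominated convergence, we may assume that $\varphi$ is smooth. By reflection, we may assume $t>0$. The fundamental theorem of calculus and Fubini's theorem bound the left side by $\min(t,2\rho)\int_\Omega|\partial_{ij}\varphi|$. Since the Hessian is positive semidefinite,

$$\int_\Omega|\partial_{ij}\varphi|\le\Big(\int_\Omega\partial_{ii}\varphi\Big)^{1/2}\Big(\int_\Omega\partial_{jj}\varphi\Big)^{1/2}.$$

The integral of $\partial_{ii}\varphi$ along a chord of the convex set $\Omega$ parallel to $e_i$ is at most $2k_i$. The projection of $\Omega$ along $e_i$ has volume at most $C(1+t)$, and its projection along $e_j$ has volume at most $C$. The claim follows from $\min(t,2\rho)\sqrt{1+t}\le Ct$. ■

The last lemma shows that radii do not overstate the estimation error.

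**Lemma 4** *Fix the distribution, $\lambda$ and $M$, and assume (C1). There are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $s>0$ is not an $M$-radius, then $\mathbb P(\|\widehat\theta\|\ge s/(M+4))\ge c$.*

**Proof.** Choose $\theta$ with $\|\theta\|=s$ and $\Phi(\theta)<Ms$. Splitting at $\|Z\|=n^{1/4}$ gives

$$\mathrm{Var}\,\Phi_n(\theta)\le\mathbb ER(\theta,Z)^2\le s^2\big(Mn^{-1/4}+\mathbb E[\|Z\|^21\{\|Z\|>n^{1/4}\}]\big).$$

So $\Phi_n(\theta)\le(M+1)s$ with probability tending to one, uniformly in $s$ and $\theta$. By the central limit theorem and compactness of the unit sphere, the event $\|S_n-(M+3)\theta/s\|\le1$ has probability bounded below, uniformly for large $n$. When both events occur,

$$-(M+4)\|\widehat\theta\|\le\Phi_n(\widehat\theta)-\langle S_n,\widehat\theta\rangle\le\Phi_n(\theta)-\langle S_n,\theta\rangle\le-s.\qquad■$$

### 4.2 Proof of Theorem 1

*Step 1: Localization.* Put $M'=M+1$ and

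$$K=\{\theta:\|\theta\|\le s,\ \Phi(\theta)\le M's\},\qquad\mathcal U=\Big\{u:\max_{\theta\in K}|\langle u,\theta\rangle|<M's\Big\}.$$

The set $K$ is a compact convex neighborhood of 0, and $\Phi\ge M's$ on its boundary by (C2). For $u\in\mathcal U$, a boundary point $\theta$ and $t\ge1$, convexity gives $\Phi(t\theta)-\langle u,t\theta\rangle>0$. Hence $\partial\Phi^*(u)$ is nonempty and contained in $K$. Since $\mathcal U$ contains the open ball of radius $M'$, the first assertion follows.

For almost every $u\in\mathcal U$, the set $\partial\Phi^*(u)$ is the single point $\theta_u=\nabla\Phi^*(u)$. We may assume $\varepsilon\le1/4$, since otherwise the probability bound is trivial.

By John's theorem, the convex hull of $K\cup(-K)$ contains a centered ellipsoid and is contained in $\sqrt m$ times that ellipsoid. Let $s\kappa_ie_i$ be its semiaxes, where $e_1,\dots,e_m$ are orthonormal and $0<\kappa_i\le1$. We use coordinates in this basis. Then

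$$|\partial_i\Phi^*|\le\sqrt m\,s\kappa_i\qquad\text{almost everywhere on }\mathcal U.\tag{8}$$

Introduce the mutually dual norms

$$|p|_1=\sum_i\sqrt{\kappa_i}\,|p_i|,\qquad|\theta|_\infty=\max_i|\theta_i|/\sqrt{\kappa_i}.$$

They satisfy $|p|_1\le\sqrt m\|p\|$ and $\|\theta\|\le\sqrt m|\theta|_\infty$.

*Step 2: The noise from margin crossings.* Let $u\in\mathcal U$. By Lemma 1, the seminorm $\theta\mapsto\sqrt n\,\mathbb E|a_u(Z)\langle\theta,Z\rangle|$ is at most $5M's$ on $K$. The same bound therefore holds at $s\kappa_ie_i$. Moreover $|a_u|\le1$, and $a_u$ vanishes outside $A$ because $\|\theta_u\|\le s$. Thus

$$\kappa_i\,\mathbb E[a_u(Z)^2Z_i^2]\le T\kappa_i\,\mathbb E|a_u(Z)Z_i|+\mathbb E\big[\|Z\|^21\{\|Z\|>T,\ Z\in A\}\big]\le5M'\varepsilon^2.\tag{9}$$

*Step 3: Test points around the score.* Put $U=S_n+\varepsilon V$. By Lemma 2, $U$ has a density bounded by $C$. Fix $0<\tau\le1/(4\sqrt m)$, and let $h$ range over the $2m$ vectors $\pm\tau\kappa_j^{-1/2}e_j$. Each has $|h|_1=\tau$, and $|\langle h,\theta\rangle|\le\sqrt m\,\tau s\le s/4$ on $K$. Hence $\mathcal B+[0,1]h\subset\mathcal U$.

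On $\{U\in\mathcal B\}$, the quantity $\Delta=\max_h|\theta_{U+h}-\theta_U|_\infty$ is almost surely well defined. Lemma 3 and (8) give

$$\mathbb E[\Delta\,1\{U\in\mathcal B\}]\le C\sum_{i,j}\frac1{\sqrt{\kappa_i}}\cdot\frac{\tau}{\sqrt{\kappa_j}}\cdot s\sqrt{\kappa_i\kappa_j}\le C\tau s.\tag{10}$$

Let $\mathsf d(u)$ be the $|\cdot|_1$-distance from $u$ to $\partial\Phi_n(\theta_u)$. It is jointly measurable in $u$ and the sample. Indeed, $\partial\Phi_n(\theta)=S_n+\sqrt n\,\partial l_{\lambda,n}(\beta_\lambda+\theta)$, and $\partial l_{\lambda,n}$ is locally bounded with a closed graph in the parameter and the data.

For each fixed $u$, (7) gives $\mathsf d(u)^2\le|\xi_u|_1^2\le m\sum_i\kappa_i\xi_{u,i}^2$. By Lemma 2 and (9),

$$\mathbb E[\mathsf d(U+h)^2\,1\{U\in\mathcal B\}]=\int_{\mathcal B}\mathbb E[\mathsf d(u+h)^2q(u-S_n)]\,du\le C\varepsilon^2 .$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which $\varepsilon\|V\|\le\tau/(4\sqrt m)$ and $\mathsf d(U+h)\le\tau/4$ for all $h$. On $\mathcal E$, the first of these conditions implies $U\in\mathcal B$. Chebyshev's inequality therefore yields

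$$\mathbb P(\mathcal E\setminus\mathcal E')\le C\varepsilon^2/\tau^2.\tag{11}$$

*Step 4: Trapping the estimator.* On $\mathcal E'$, for each $h$ there is a vector $p$ with $|p-h|_1\le\tau/2$ and $S_n+p\in\partial\Phi_n(\theta_{U+h})$. Since $S_n\in\partial\Phi_n(\widehat\theta)$, monotonicity of the subdifferential gives

$$\langle p,\widehat\theta-\theta_U\rangle\le\langle p,\theta_{U+h}-\theta_U\rangle\le\tfrac32\tau\Delta .$$

Choose $h$ so that $\langle h,\widehat\theta-\theta_U\rangle=\tau|\widehat\theta-\theta_U|_\infty$. The left side is then at least $\frac12\tau|\widehat\theta-\theta_U|_\infty$. Hence $|\widehat\theta-\theta_U|_\infty\le3\Delta$.

The same argument, with $\Phi$ in place of $\Phi_n$ and $p=h+\varepsilon V$, gives $|b-\beta_\lambda-\theta_U|_\infty\le3\Delta$ for every $b\in B(W_n)$. So $\sup_b\|\widehat\beta-b\|\le6\sqrt m\,\Delta$ on $\mathcal E'$.

By (10) and (11), the probability in the theorem is at most

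$$C\varepsilon^2/\tau^2+C\tau/(x\varepsilon).$$

The choice $\tau=\min\{x^{1/3}\varepsilon,\ 1/(4\sqrt m)\}$ completes the proof. ■

### 4.3 Proof of Theorem 2

Put $\psi(\theta)=L_\lambda(\beta_\lambda+\theta)-L_\lambda(\beta_\lambda)$. Consider the following property.

**(Q)** For each $M$ there is $c_M$ such that $c_M/\sqrt n$ is an $M$-radius for all large $n$.

Under (Q), apply Theorem 1 with $\varepsilon\to0$ and $x=\varepsilon^{-1/2}$, and then let $M\to\infty$. This shows that $B(W_n)$ is nonempty with probability tending to one, and that

$$\sup_{b\in B(W_n)}\|\widehat\beta-b\|=o_{\mathbb P}(n^{-1/2}).\tag{12}$$

Suppose that statement 3 holds. Then for some $c>0$ and all small $w$, we have $\psi^*(w)\le\langle w,b-\beta_\lambda\rangle\le c\|w\|^2$, where $b\in B(w)$. Taking $w=\theta/(2c)$ in Fenchel's inequality gives $\psi(\theta)\ge\|\theta\|^2/(4c)$ for small $\theta$. So (Q) holds, and (12) gives statement 2 with the same $J$. Statement 2 implies statement 1 by the central limit theorem.

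Suppose now that statement 1 holds. Tightness and Lemma 4 give (Q). Let $\varphi_n(u)=n\psi^*(u/\sqrt n)$, so that

$$\varphi_n(0)=0,\qquad\partial\varphi_n(u)=\sqrt n\big(B(u/\sqrt n)-\beta_\lambda\big).$$

By (Q) and Step 1 above, on each ball the $\varphi_n$ are eventually finite and uniformly Lipschitz. Thus every subsequence has a further subsequence that converges locally uniformly to a finite convex function $\varphi$.

If $\varphi$ is differentiable at $u$ and $u_n\to u$, then along this subsequence all elements of $\partial\varphi_n(u_n)$ converge uniformly to $\nabla\varphi(u)$ (Rockafellar, 1970, Theorem 24.5). By (12) and the extended continuous mapping theorem, $\nabla\varphi$ carries $N(0,I)$ to $N(0,\Sigma)$.

Two gradients of convex functions that carry an absolutely continuous law to the same law agree almost everywhere for the first law (McCann, 1995). Hence $\varphi(u)=\frac12u^\top Ju$ with $J=\Sigma^{1/2}$. The whole sequence $\varphi_n$ therefore converges to this quadratic, and $\partial\varphi_n(u)\to Ju$ uniformly on compact sets. Taking $n=\lceil\|w\|^{-2}\rceil$ and $u=\sqrt n\,w$ gives statement 3.

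Finally, $\varphi_n$ is the conjugate of $\theta\mapsto n\psi(\theta/\sqrt n)$. Conjugation preserves epi-convergence of closed convex functions, and epi-convergence to a finite convex limit is locally uniform convergence (Rockafellar and Wets, 1998, Theorems 11.34 and 7.17). So, for positive definite $H$,

$$\varphi_n(u)\to\tfrac12u^\top H^{-1}u\quad\text{if and only if}\quad n\psi(\theta/\sqrt n)\to\tfrac12\theta^\top H\theta,$$

both locally uniformly. The second condition is the stated expansion of $L_\lambda$. This proves the last assertion. ■

### 4.4 Proofs of Corollary 3 and Proposition 4

We return to the original coordinates.

**Proof of Corollary 3.** On a fixed ball around $\beta_{\lambda_0}$, the Hessians of $L_{\lambda_n}$ are eventually bounded below by a positive multiple of $I$. Also $\nabla L_{\lambda_n}(\beta_{\lambda_0})=O(|\lambda_n-\lambda_0|)$. Hence $\beta_{\lambda_n}-\beta_{\lambda_0}=O(|\lambda_n-\lambda_0|)$.

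The weights at $\beta_{\lambda_n}$ converge almost surely to the weight at $\beta_{\lambda_0}$. By dominated convergence, $G\to G_0$, and $\sqrt n\,W_n$ differs from its version at $\lambda_0$ by a term that tends to zero in $L^2$.

For each $M$, Theorem 1 now applies with $s=O(n^{-1/2})$ and $\varepsilon\to0$. For bounded $X$ it applies with $\varepsilon=O(n^{-1/4})$. Expanding $\nabla L_{\lambda_n}(B(W_n))=W_n$ gives

$$B(W_n)-\beta_{\lambda_n}=H_n^{-1}W_n+o_{\mathbb P}(n^{-1/2}).$$

Under the Hölder condition the error here is $O_{\mathbb P}(n^{-3/4})$. All the assertions follow. ■

**Proof of Proposition 4.** We follow the usual local empirical process argument for exact Bahadur–Kiefer rates. The assumptions on $f_y$ make $L_\lambda$ twice continuously differentiable near $\beta_\lambda$, with Hessian $H$ at $\beta_\lambda$. Since the intercept is unpenalized, $\mu\ne0$. So $L(\beta_\lambda)>0$, and (C1) holds by Remark 1. Corollary 3 gives $\widehat t:=\sqrt n\,\widehat\theta=H^{-1}S_n+o_{\mathbb P}(1)$.

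Define

$$g_{n,t}(z)=n^{1/4}\big(1\{(\beta_\lambda+t/\sqrt n)^\top z\le1\}-1\{\beta_\lambda^\top z\le1\}\big)z,$$

and let $\Xi_n(t)=n^{-1/2}\sum_i(g_{n,t}(Z^i)-\mathbb Eg_{n,t}(Z))$. For $t$ in a fixed ball, these functions have the following properties on the support of $Z$.

- They have the envelope $Cn^{1/4}1\{|1-\beta_\lambda^\top z|\le C/\sqrt n\}$, which is bounded in $L^2$ and uniformly $o(\sqrt n)$.
- They satisfy $\mathbb E\|g_{n,t}-g_{n,t'}\|^2\le C\|t-t'\|$.
- They have polynomial uniform covering numbers, because halfspaces form a VC class.
- Their covariances converge to $\int1\{(t^\top z)(t'^\top z)>0\}\min(|t^\top z|,|t'^\top z|)\,zz^\top d\mu$.

These are the hypotheses of the central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28). Thus $\Xi_n$ converges weakly, uniformly on balls, to a continuous centered Gaussian process $\Xi$ with $\mathrm{Cov}\,\Xi(t)=\Gamma(t)$. The covariance of $\Xi_n(t)$ with $S_n$ is $O(n^{-1/4})$. So $(S_n,\Xi_n)$ converges to $(N_1,\Xi)$, with independent components.

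Almost surely, no hyperplane in $\mathbb R^d$ contains more than $d$ of the inputs. Optimality of $\widehat\beta$ therefore gives

$$\frac1n\sum_i1\{\widehat\beta^\top Z^i\le1\}Z^i=\Lambda\widehat\beta+O_{\mathbb P}(1/n).$$

Equivalently, $\nabla L_\lambda(\widehat\beta)=W_n+n^{-3/4}\Xi_n(\widehat t)+O_{\mathbb P}(1/n)$. Subtracting $\nabla L_\lambda(B(W_n))=W_n$ gives

$$(H+o_{\mathbb P}(1))\,n^{3/4}\big(\widehat\beta-B(W_n)\big)=\Xi_n(\widehat t)+o_{\mathbb P}(1),$$

and the limit follows. It is almost surely nonzero because $\Gamma(t)\ne0$ outside a proper subspace. ■

### 4.5 Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5(a).** Fix $u\in\mathcal H$. Both $\Phi$ and $\Phi_n$ are $\lambda\sqrt n$-strongly convex and minimized at 0. So $\|\widehat\theta\|\le\|S_n\|/(\lambda\sqrt n)$ and $\|\theta_u\|\le\|u\|/(\lambda\sqrt n)$. In particular, $\Delta=\sqrt n(\widehat\theta-\theta_u)$ is $O_{\mathbb P}(1)$. Strong monotonicity and (7) give

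$$\lambda\|\Delta\|^2\le\|S_n-u\|\,\|\Delta\|+\langle\xi_u,\Delta\rangle.\tag{13}$$

We claim that $\langle\xi_u,\Delta\rangle=o_{\mathbb P}(1)$.

Since $R$ is 1-Lipschitz in $\langle\theta,z\rangle$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{\|\theta\|\le t}|\Phi_n(\theta)-\Phi(\theta)|\le4t(\mathbb E\|Z\|^2)^{1/2}.$$

Together with $\Phi_n(\widehat\theta)\le\langle S_n,\widehat\theta\rangle$, this yields $\Phi(\widehat\theta)=O_{\mathbb P}(n^{-1/2})$. Also $\Phi(\theta_u)\le\langle u,\theta_u\rangle=O(n^{-1/2})$.

Let $P$ be the law of $Z$. Lemma 1, applied at $\widehat\theta$ and at $\theta_u$, gives $\int|a_u(z)\langle\Delta,z\rangle|\,dP(z)=O_{\mathbb P}(n^{-1/2})$. Put $Q=\mathbb E[a_u(Z)^2Z\otimes Z]$. Splitting at $\|z\|=n^{1/4}$, we obtain

$$\langle\Delta,Q\Delta\rangle\le O_{\mathbb P}(n^{-1/4})+\|\Delta\|^2\,\mathbb E[\|Z\|^21\{\|Z\|>n^{1/4}\}]=o_{\mathbb P}(1).$$

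For $\gamma>0$, let $\Upsilon_\gamma=\langle\xi_u,(Q+\gamma I)^{-1}\xi_u\rangle$. By Cauchy–Schwarz,

$$\langle\xi_u,\Delta\rangle^2\le\Upsilon_\gamma\langle\Delta,Q\Delta\rangle+\gamma\Upsilon_\gamma\|\Delta\|^2 .$$

Let $\sigma_j$ be the eigenvalues of $\mathbb E[Z\otimes Z]$, which are summable. Since $\mathrm{Cov}\,\xi_u\preceq Q\preceq\mathbb E[Z\otimes Z]$,

$$\gamma\,\mathbb E\Upsilon_\gamma\le\sum_j\frac{\gamma\sigma_j}{\sigma_j+\gamma}\le\sum_j\min(\sigma_j,\gamma).$$

Letting $n\to\infty$ and then $\gamma\to0$ proves the claim.

By (13), $\lambda\|\Delta\|\le\|S_n-u\|+o_{\mathbb P}(1)$. Since $B$ is $\lambda^{-1}$-Lipschitz,

$$\lambda\sqrt n\,\|\widehat\beta-B(W_n)\|\le2\|S_n-u\|+o_{\mathbb P}(1).$$

This holds simultaneously for any finite set of points $u$. The sequence $S_n$ is tight, by the central limit theorem in $\mathcal H$. So for any $t>0$, a suitable finite set has a point within distance $t$ of $S_n$ with probability at least $1-t$. The result follows. ■

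**Proof of Theorem 5(b).** We use deletion of observations, in the spirit of the stability arguments of Bousquet and Elisseeff (2002). Let $b(w)$ be the value of $B$ at the projection of $w$ onto the ball of radius $\lambda\rho_0$. The map $b$ is $\lambda^{-1}$-Lipschitz, and (3) applies to all its values. Let $g_w(z)$ be

$$\big(1\{\langle b(w),z\rangle\le1\}-1\{\langle\beta_\lambda,z\rangle\le1\}\big)z$$

minus its $P$-mean. On $\{\|W_n\|\le\lambda\rho_0\}$, strong monotonicity and (7) give

$$\lambda n\|\widehat\beta-B(W_n)\|\le\Big\|\sum_ig_{W_n}(Z^i)\Big\|.\tag{14}$$

Obtain $W^i$ and $W^{ij}$ from $W_n$ by deleting the indicated summands, each of norm at most $2T/n$. Write $g_{W_n}(Z^i)=F_i+F_i'$ with $F_i=g_{W^i}(Z^i)$. For $i\ne j$, put $t_0=4T^2/(\lambda n)$ and

$$I_{ij}=T\big(1\{|1-\langle b(W^{ij}),Z^i\rangle|\le t_0\}+c_0t_0\big).$$

For $w\in\{W_n,W^i\}$ we have $\|g_w(Z^i)-g_{W^{ij}}(Z^i)\|\le I_{ij}$. Given the other $n-2$ observations, $I_{ij}$ and $I_{ji}$ are independent, and each has mean at most $2Tc_0t_0=8T\eta/\sqrt n$. Hence $\mathbb E[I_{ij}I_{ji}]\le64T^2\eta^2/n$.

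Since $\|F_i'\|\le2I_{ij}$, it follows that $|\mathbb E\langle F'_i,F'_j\rangle|\le CT^2\eta^2/n$. The same bound holds for

$$\mathbb E\langle F_i,F_j\rangle=\mathbb E\big\langle F_i-g_{W^{ij}}(Z^i),\ F_j-g_{W^{ij}}(Z^j)\big\rangle .$$

This identity holds because each additional term on the right vanishes on integration over $Z^i$ or $Z^j$.

For the diagonal terms, (3) gives $\mathbb E\|F_i\|^2\le c_0T^3\,\mathbb E\|W^i\|/\lambda\le T^2\eta$. Also $\|F'_i\|\le4T$, so $\mathbb E\|F'_i\|^2\le8T\,\mathbb EI_{ij}\le CT^2\eta$. The right side of (14) therefore has second moment at most $CnT^2(\eta+\eta^2)$. ■

**Proof of Corollary 6.** Functions in $\mathcal H$ are continuously differentiable, and on compact sets their $C^1$ norms are bounded by a multiple of the norm in $\mathcal H$ (Steinwart and Christmann, 2008, Corollary 4.36).

Cover the compact set $\{\beta_\lambda=y\}\cap\operatorname{supp}f_y$ by finitely many open boxes, on each of which some partial derivative of $\beta_\lambda$ is bounded away from zero. On the rest of the support, $|\beta_\lambda-y|$ is bounded away from zero. Both properties persist for $b$ near $\beta_\lambda$ in $\mathcal H$. Integrating along the chosen coordinate in each box proves (3) for small $t$, and hence for all $t$ after enlarging $c_0$. In particular, for $b$ near $\beta_\lambda$,

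$$\nabla L_\lambda(b)=\lambda b-\mathbb E[1\{Yb(X)\le1\}Yk(X,\cdot)].$$

Fix $\theta\in\mathcal H$. In each box, replace the chosen coordinate by $v=y\beta_\lambda(x)$, and call the other coordinates $x'$. By uniform continuity, the sets $\{v+ty\theta(v,x')\le1\}$ and $\{v\le1-ty\theta(1,x')\}$ differ by a set of $v$-length $o(t)$, uniformly in $x'$. The density, the Jacobian and the map $x\mapsto k(x,\cdot)$ are continuous. A partition of unity therefore gives $\nabla L_\lambda(\beta_\lambda+t\theta)=tH\theta+o(t)$ in $\mathcal H$.

The operator $H$ is bounded and $H\succeq\lambda I$. By strong monotonicity,

$$\lambda\|B(tu)-\beta_\lambda-tH^{-1}u\|\le\|tu-\nabla L_\lambda(\beta_\lambda+tH^{-1}u)\|=o(t).$$

Since $B$ is Lipschitz, the left side is $o(t)$ uniformly for $u$ in compact sets. Take $t=n^{-1/2}$ and $u=S_n$, and apply Theorem 5(a) and the central limit theorem in $\mathcal H$. ■

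## 5. Discussion

The classical Bahadur representation of the SVM combines two facts. The first is that the estimator depends on the sample, to first order, only through the average $W_n$. By Theorem 1, this needs no smoothness or curvature, and for bounded inputs it holds with the relative accuracy $n^{-1/4}$ of the regular case. The second is that the dependence is linear. By Theorem 2, this is a property of the population objective, and it is equivalent to asymptotic normality at rate $\sqrt n$.

Several questions remain open. We have not tracked how the constant in Theorem 1 depends on $d$, so the theorem does not replace results for growing dimension. Optimality of the remainder is proved only for bounded inputs. The kernel results assume a fixed penalty and no free intercept. Finally, the example of Section 3 shows that the normal approximation to the score fails when $n\lambda$ stays bounded, so the hard-margin limit needs a different analysis.
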